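# Deconvolving densities supported on a known curve

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Density deconvolution is the problem of estimating the density $f$ of a random variable that is observed only with additive error. Convergence is often slow. If the error is normal and $f$ has smoothness $\beta$ on the real line, the best order of the mean integrated squared error (MISE) from $n$ observations is $(\ln n)^{-\beta}$. For the basic lower bounds, see Carroll & Hall (1988) and Fan (1993).

Meister (2007) showed that a fixed compact support improves the optimal rate to $(\ln n/\ln\ln n)^{-2\beta}$, even if the characteristic function of the error is known only near zero. He pointed out that Goldenshluger (2002) had found the same rate for a density on a circle, observed with bivariate error. The rate has since been attained for unknown errors with independent components. Gassiat, Le Corff & Lehéricy (2022) did so for compactly supported multivariate densities, and Capitao-Miniconi & Gassiat (2023) for the circle. One may therefore suspect that, under normal errors, no compact support allows anything faster.

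We examine this question in a model containing both the interval and the circle,
$$Y_l=\gamma(X_l)+\varepsilon_l,\qquad l=1,\dots,n. \tag{1}$$
Here $\gamma:[-1,1]\to\mathbb R^d$ is known, the $X_l$ have density $f$ on $[-1,1]$, and the $\varepsilon_l$ have density $g$ on $\mathbb R^d$. All these variables are independent. One may think of $d$ instruments with known calibration curves, all measuring the same quantity. Meister's model with fixed support is the case $d=1$, $\gamma(x)=x$.

It turns out that the interval and the circle share their rate because both are algebraic curves. We prove the following for Sobolev classes of any smoothness $\beta>0$. The lower bounds hold for known normal errors. The upper bounds only need the characteristic function of the error to be known, and bounded away from zero, near the origin.

- For $d\ge2$, an explicit and arbitrarily small $C^\infty$ perturbation of a straight segment gives the rate $(\ln n)^{-2d\beta}$, up to a power of $\ln\ln n$.
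- No bounded curve allows a faster rate than $(\ln n/\ln\ln n)^{-2d\beta}$, and no real analytic curve allows a faster rate than $(\ln n)^{-2\beta}$. For $d\geq 2$, neither bound can be multiplied by a factor tending to infinity.
- For graphs of entire functions of finite order, we determine the exact rate. For $\gamma(x)=(x,e^x)$ it is $(\ln n/\ln\ln\ln n)^{-2\beta}$.

Related distinctions between curves are known in complex analysis, and they guided this work. Sadullaev (1983) characterized algebraic sets by the growth of polynomials on them. Coman & Poletsky (2007) studied polynomials on graphs of entire functions. Diederich & Fornæss (1982) constructed a smooth curve in $\mathbb C^2$ which, unlike an analytic curve, is not pluripolar; see also Coman, Levenberg & Poletsky (2005). In super-resolution, Diab & Batenkov (2026) relate the conditioning of a cluster of points to the dimension of the polynomials restricted to it. We do not use these results, because we need approximation of all frequencies up to a given limit, with control of the coefficients. We know of no earlier minimax rates for (1) with a non-algebraic curve and normal errors.

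## 2. Methodology

Write $I=[-1,1]$. Let $\|\cdot\|$ be the $L_2$-norm, $\|\cdot\|_\infty$ the supremum norm on $I$, and $f^{ft}(t)=\int e^{itx}f(x)dx$. The map $\gamma$ is always Borel measurable, with $\max_j\|\gamma_j\|_\infty\le S$ for some $S\ge1$. We call $\gamma$ a *graph* if $\gamma_1(x)=x$.

The target density belongs to
$$\mathcal F=\Big\{f\text{ density}:\ \int_If=1,\quad \int|f^{ft}(t)|^2(1+t^2)^\beta dt\le C\Big\},\qquad\beta>0 .$$
We take $C$ so large that some continuous density $f_0\in\mathcal F$ satisfies the inequality strictly.

For fixed $\mu,\nu>0$, let $\mathcal G$ be any family of densities on $\mathbb R^d$ such that
$$|g^{ft}(t)|\ge\mu\qquad\text{for all }t\in[-\nu,\nu]^d,\ g\in\mathcal G .$$
We assume that $\mathcal G$ contains at least one normal density $N(0,\sigma^2\mathrm{Id})$. So $\mathcal G$ may be Meister's full class, with $\mu<1$, or a single normal density. Estimators may use the restriction of $g^{ft}$ to $[-\nu,\nu]^d$. The minimax risk is
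$$\mathcal R_n(\gamma)=\inf_{\tilde f_n}\ \sup_{g\in\mathcal G}\ \sup_{f\in\mathcal F}E\|\tilde f_n-f\|^2 .$$
Throughout, we put
$$\ell_n=\ln n/\ln\ln n,\qquad m=\lfloor\ell_n/8\rfloor .$$
Then $m^m=n^{1/8+o(1)}$, whereas $c^m=n^{o(1)}$ for every fixed $c>0$.

Our estimator is built in two steps. First, we estimate the moments $E\gamma(X_1)^\alpha$ for all multi-indices with $|\alpha|\le m$. Let $h=\nu/(2m)$, expand $\{\ln(1+w)\}^a=\sum_kb_{a,k}w^k$, and set
$$p_a(y)=(ih)^{-a}\sum_{k=0}^{2m}b_{a,k}(e^{ihy}-1)^k,\qquad 
\prod_{j=1}^dp_{\alpha_j}(y_j)=\sum_{k\in\{0,\dots,2m\}^d}a_{\alpha,k}\,e^{ih\langle k,y\rangle}.$$
The product approximates $y^\alpha$ and has all its frequencies in $[0,\nu]^d$. We define
$$\hat M_\alpha=\frac1n\sum_{l=1}^n\sum_ka_{\alpha,k}\,e^{ih\langle k,Y_l\rangle}\big/g^{ft}(hk).$$

Secondly, we pass from these moments to $f^{ft}$. For a complex polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. We call $\omega\in[1,(\ln n)^d]$ *attainable* if, for every $|t|\le\omega$, there is a polynomial $P_t(y)=\sum_\alpha P_{t,\alpha}y^\alpha$ with
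$$\deg P_t\le m,\qquad|P_t|_1\le n^{1/10},\qquad\sup_{x\in I}|e^{itx}-P_t(\gamma(x))|\le\omega^{-\beta-1}.\tag{2}$$
At the cost of adding $1/n$ to the last bound, we may choose $P_t$ piecewise constant in $t$. The estimator is
$$\hat f_n(x)=\operatorname{Re}\frac1{2\pi}\int_{-\omega}^{\omega}e^{-itx}\sum_\alpha P_{t,\alpha}\hat M_\alpha\,dt.\tag{3}$$
By Lemma 1 below, its MISE is $O(\omega^{-2\beta})$.

For every graph, the Taylor polynomial of $e^{ity_1}$ of degree $m$ shows that $\omega=m/6$ is attainable for large $n$. This choice ignores all coordinates but the first. It follows the idea of Meister (2007) and yields his rate,
$$\mathcal R_n(\gamma)=O(\ell_n^{-2\beta}).\tag{4}$$
However, the number of estimated moments is of order $m^d$. The question is how many of them can be turned into information on higher frequencies.

## 3. Asymptotic properties

Our first result shows that, for suitable smooth curves, frequencies of almost the order $m^d$ are attainable at all large sample sizes.

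**Theorem 1** *Let $d\ge2$, let $Q_2,\dots,Q_d$ be real polynomials, and let $\eta\ne0$ be real. Define the $C^\infty$ graph $\gamma$ by $\gamma_j=Q_j+\eta\phi_j$, $j=2,\dots,d$, where*
$$\phi_j(x)=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ d-1)}e^{-k^2}\cos\big((k!)^{4d}x\big).$$
*Then, for every $\beta>0$, estimator (3) with suitable $\omega$ and $P_t$ gives*
$$\mathcal R_n(\gamma)=O\Big((\ln n)^{-2d\beta}(\ln\ln n)^{2d\beta(4d+10)}\Big).$$

Neither the curve nor the estimator depends on $\beta$ or $C$. These curves are dense among all $C^\infty$ graphs, since the $Q_j$ and $\eta$ are arbitrary.

The idea is that a polynomial of degree $q$ in $\cos(\lambda x)$ reaches the frequency $q\lambda$. The coordinates take turns in supplying approximations to such cosines. As a result, the degree has to be multiplied by $q$ only once for every $d$ multiplications of the frequency by $q$.

Next, we give lower bounds for arbitrary estimators. Here $\gamma$ need not be a graph.

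**Theorem 2** *Let $d\ge1$. With a constant $c>0$, which may depend on $\gamma$, the following bounds hold for all large $n$.*

*(a) For every bounded Borel map $\gamma$, we have $\mathcal R_n(\gamma)\ge c\,\ell_n^{-2d\beta}$.*

*(b) If $\gamma$ is real analytic in a neighborhood of $I$, then $\mathcal R_n(\gamma)\ge c\,(\ln n)^{-2\beta}$.*

*(c) If $\gamma(I)$ lies in a real algebraic set of dimension one, then $\mathcal R_n(\gamma)\ge c\,\ell_n^{-2\beta}$.*

By (a), the exponent $2d\beta$ in Theorem 1 is the largest possible. Applying (a) with $d=1$ shows that no single coordinate of the data allows an improvement on (4). The gain comes entirely from observing the coordinates jointly. By (c) and (4), Meister's rate is exact for every algebraic graph.

As statements about all curves in the respective classes, (a) and (b) cannot be strengthened by any diverging factor. Recall that a residual subset of a Fréchet space contains a countable intersection of dense open sets, and so is dense.

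**Proposition 1** *Let $d\ge2$ and $\rho_n\to\infty$.*

*(a) Among the $C^\infty$ graphs, with the $C^\infty(I)$ topology, those satisfying $\mathcal R_n(\gamma)\le\rho_n\ell_n^{-2d\beta}$ for infinitely many $n$ form a residual set.*

*(b) Among the graphs with entire components, with locally uniform convergence on $\mathbb C$, those satisfying $\mathcal R_n(\gamma)\le\rho_n(\ln n)^{-2\beta}$ for infinitely many $n$ form a residual set.*

For analytic graphs, only the factor $\ln\ln n$ in (4) is open to improvement. The last theorem explains where this factor comes from. If the components of $\gamma$ are entire, put
$$\Lambda(r)=\max_j\max_{|z|\le r}|\gamma_j(z)|,$$
and define $r_n$, for large $n$, by $\Lambda(r_n)=\ln n$. We say that $\gamma$ has finite order if $\Lambda(r)\le\exp(r^\rho)$ for some $\rho\ge1$ and all large $r$.

**Theorem 3** *Let $\gamma$ be a graph with entire components.*

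*(a) If $\gamma$ has finite order, then*
$$\mathcal R_n(\gamma)\asymp(\ln n/\ln r_n)^{-2\beta}.$$

*(b) Whatever the order, $\mathcal R_n(\gamma)\asymp\ell_n^{-2\beta}$ if all components are polynomials, and $\mathcal R_n(\gamma)=o(\ell_n^{-2\beta})$ otherwise.*

Two questions remain open. We have not determined the exact power of $\ln\ln n$ for the curves of Theorem 1. Nor do we know whether every non-algebraic real analytic graph improves on (4).

## 4. Examples

Let $d=2$ and $\gamma(x)=(x,\phi(x))$. So we observe noisy versions of both $X_l$ and $\phi(X_l)$.

| $\phi(x)$ | Order of $\mathcal R_n(\gamma)$ |
|---|---|
| any polynomial, or $\sqrt{1-x^2}$ | $(\ln n/\ln\ln n)^{-2\beta}$ |
| $\sum_{k\ge0}e^{-k^2}x^k$ | $(\ln n/\sqrt{\ln\ln n})^{-2\beta}$ |
| $e^x$ or $\sin x$ | $(\ln n/\ln\ln\ln n)^{-2\beta}$ |
| $\sum_{k\ge1}e^{-k^2}\cos((k!)^8x)$ | between $(\ln n)^{-4\beta}(\ln\ln n)^{4\beta}$ and $(\ln n)^{-4\beta}(\ln\ln n)^{72\beta}$ |

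The first row follows from (4) and Theorem 2(c). The next two follow from Theorem 3(a), since $\ln\Lambda(r)\sim(\ln r)^2/4$ and $\ln\Lambda(r)\sim r$, respectively. The last row combines Theorems 1 and 2(a).

These differences are asymptotic. The constants in our constructions are very large, so we report no simulations and make no claim about realistic sample sizes.

## 5. Lemmas and Proofs

Let $T_l$ and $U_l$ be the Chebyshev polynomials of the first and second kind. Their recurrence gives $|T_l|_1\le3^l$. Suppose that $H$ is a univariate polynomial of degree at most $q$, where $q\ge2$, and that $\|H\|_\infty\le1$. Its Chebyshev coefficients are bounded by $2$, and Markov's inequality states that $\|H'\|_\infty\le q^2$. Hence
$$|H|_1\le3^{q+1}\le e^{2q},\qquad\|H^{(s)}\|_\infty\le q^{2s}\quad(s\ge0).\tag{5}$$

**Lemma 1** *There is an $n_0$, depending only on $d,S,\mu,\nu,\beta$, with the following property. If $n\ge n_0$ and $\omega$ is attainable, then estimator (3) satisfies $E\|\hat f_n-f\|^2\le(C+8)\,\omega^{-2\beta}$ for all $f\in\mathcal F$ and $g\in\mathcal G$.*

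**Proof of Lemma 1:** Since $|\ln(1+w)|<1$ for $|w|\le1/2$, Cauchy's estimate gives $|b_{a,k}|\le2^k$. Let $n$ be so large that $hS\le1/4$. For $|y|\le S$, the number $w=e^{ihy}-1$ satisfies $|w|\le hS$ and $\ln(1+w)=ihy$. So, for $a\le m$,
$$|p_a(y)-y^a|\le h^{-m}\sum_{k>2m}(2hS)^k\le(4S^2h)^m=n^{-1/8+o(1)} .$$
We have $E\hat M_\alpha=E\prod_jp_{\alpha_j}(\gamma_j(X_1))$, and each factor is bounded by $2S^m=n^{o(1)}$. Therefore the bias of $\hat M_\alpha$ is at most $n^{-1/8+o(1)}$. Moreover,
$$\sum_k|a_{\alpha,k}|\le h^{-m}4^{d(2m+1)}=n^{1/8+o(1)},$$
so the variance is at most $n^{-3/4+o(1)}$. These bounds are uniform in $\alpha$, $f$ and $g$.

By (2) and Minkowski's inequality, the root mean squared error of $\sum_\alpha P_{t,\alpha}\hat M_\alpha$ as an estimator of $f^{ft}(t)$ is at most
$$\omega^{-\beta-1}+n^{-1}+n^{1/10-1/8+o(1)}\le2\omega^{-\beta-1},$$
because $\omega\le(\ln n)^d$. Parseval's identity now yields $2\pi E\|\hat f_n-f\|^2\le8\omega^{-2\beta-1}+C\omega^{-2\beta}$. ■

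For Theorem 1 we must compose many approximations without losing a constant factor in the degree at each step. We use a family of norms for this purpose. Let $\gamma$ be a graph. For real $D\ge0$, put
$$\mathcal P_D=\{P:\ \deg P\le D,\ \ |P|_1\le e^D,\ \ \|P\circ\gamma\|_\infty\le1\}.$$
For $c\ge1$ and $u:I\to\mathbb C$, define
$$[u]_c=\inf\Big\{\sum_s|b_s|e^{D_s/c}:\ u=\sum_sb_s\,P_s\circ\gamma,\ \ P_s\in\mathcal P_{D_s}\Big\}\in[0,\infty],$$
where the sums are countable.

The functional $[\cdot]_c$ is homogeneous, subadditive, invariant under complex conjugation and non-increasing in $c$. Since $\mathcal P_D\mathcal P_{D'}\subset\mathcal P_{D+D'}$, it is also submultiplicative, and $[1]_c\le1$. As $y_1^s\in\mathcal P_s$, the exponential series gives
$$[e^{itx}]_c\le\exp(e|t|).\tag{6}$$

If $[u]_c\le e^B$, then for every $D\ge0$ there is a polynomial $V$ with
$$\deg V\le D,\qquad|V|_1\le e^{B+D},\qquad\|u-V\circ\gamma\|_\infty\le e^{B-D/c}.\tag{7}$$
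To see this, keep the terms with $D_s\le D$ in a nearly optimal representation of $u$. Then pass to a limit in the finite-dimensional space of coefficients.

**Lemma 2** *Let $\|u\|_\infty\le1$ and $[u]_c\le e^B$, with $B\ge0$. If $c'\ge2(c+1)$, then*
$$[u]_{c'}\le11\exp\{B(c+1)/c'\}.$$

**Proof of Lemma 2:** For $s=0,1,\dots$, take $V_s$ from (7) with $D=c(B+s)$, and put $V_{-1}=0$. Then $\|u-V_s\circ\gamma\|_\infty\le e^{-s}$ for $s\ge0$. Consequently,
$$\|(V_s-V_{s-1})\circ\gamma\|_\infty\le4e^{-s},\qquad|V_s-V_{s-1}|_1\le2e^{B+c(B+s)} .$$
Thus $e^s(V_s-V_{s-1})/4$ belongs to $\mathcal P_{(c+1)(B+s)}$. With $\vartheta=(c+1)/c'\le1/2$, the telescoping series for $u$ gives
$$[u]_{c'}\le\sum_{s\ge0}4e^{-s}e^{\vartheta(B+s)}\le\frac{4e^{\vartheta B}}{1-e^{-1/2}}\le11e^{\vartheta B}.\qquad■$$

Now let $\gamma$ be as in Theorem 1. It is $C^\infty$ because $\sum_ke^{-k^2}(k!)^s<\infty$ for every $s$. For $k\ge0$ and a constant $\kappa\ge1$, set
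$$\lambda_k=(k!)^{4d},\qquad q_k=\lambda_{k+1}/\lambda_k=(k+1)^{4d},\qquad z_k(x)=e^{i\lambda_kx},\qquad c_k=\kappa\,\{(k+d)!\}^4 .$$

**Lemma 3** *If $\kappa$ is large enough, then $[z_k^l]_{c_{k+1}}\le\exp\{3(k+1)^3\}$ for all $k\ge0$ and all integers $0\le l\le q_k$.*

**Proof of Lemma 3:** We first prove the induction step for $k\ge k_0$. All requirements on $k_0>d$ will be independent of $\kappa\ge1$. Suppose that the assertion holds for all indices below $k$. Since $z_{s-1}^{q_{s-1}}=z_s$, this implies
$$[z_s]_{c_s}\le e^{3s^3},\qquad1\le s\le k.\tag{8}$$

Write $p=d-1$ and $q=q_k$. Choose $j\in\{2,\dots,d\}$ with $j\equiv k\pmod p$. We consider the normalized tail of $\phi_j$ and its deviation from its leading cosine,
$$\psi(x)=\frac{\sum_{s\ge0}e^{-(k+sp)^2}\cos(\lambda_{k+sp}x)}{\sum_{s\ge0}e^{-(k+sp)^2}},\qquad\Delta(x)=\cos(\lambda_kx)-\psi(x).$$
Then $\|\psi\|_\infty\le1$ and
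$$\|\Delta\|_\infty\le2e^{k^2}\sum_{s\ge1}e^{-(k+s)^2}\le e^{-2k}.$$

The function $\phi_j=(\gamma_j-Q_j(\gamma_1))/\eta$ is a polynomial in $\gamma$, so $[\phi_j]_1<\infty$. The numerator of $\psi$ is obtained from $\phi_j$ by removing terms with indices at most $k-p$. Hence (8) gives, for large $k$,
$$[\psi]_{c_{k-p}}\le e^{k^2}\big([\phi_j]_1+e^{3(k-1)^3}\big)\le e^{3k^3}.\tag{9}$$

Let $H$ have degree at most $q$ and $\|H\|_\infty\le1$. By (5) and (9), we have $[H(\psi)]_{c_{k-p}}\le\exp\{q(3k^3+2)\}$. Also $\|H(\psi)\|_\infty\le1$. Since $c_{k-p}=\kappa\{(k+1)!\}^4\ge k+1$,
$$c_{k+1}/c_{k-p}\ge(k+2)^{4d}\ge q\,(1+1/c_{k-p}).$$
So $c_{k+1}\ge q(c_{k-p}+1)$, and Lemma 2 yields
$$[H(\psi)]_{c_{k+1}}\le11e^{3k^3+2}.\tag{10}$$

Next, we replace $\psi$ by $\cos(\lambda_kx)$ in (10). Both $u=z_k$ and $u=e^{2k}\Delta$ are bounded by one. By (8) and (9), both satisfy $[u]_{c_k}\le e^{4k^3}$. Since $c_{k+1}/(c_k+1)\ge k^4/2$, Lemma 2 gives $[u]_{c_{k+1}}\le11e^{8/k}$. Thus, for large $k$,
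$$[z_k]_{c_{k+1}}\le12,\qquad[\Delta]_{c_{k+1}}\le12e^{-2k}.\tag{11}$$
We use the exact expansion
$$H(\cos\lambda_kx)=\sum_{s=0}^qH^{(s)}(\psi)\,\Delta^s/s!\,.$$
By (5), inequality (10) applies to each polynomial $q^{-2s}H^{(s)}$. As $q^2e^{-2k}\to0$, we obtain for large $k$
$$[H(\cos\lambda_kx)]_{c_{k+1}}\le11e^{3k^3+2}\exp(12q^2e^{-2k})\le12e^{3k^3+2}.$$

Finally, for $1\le l\le q$,
$$z_k^l=T_l(\cos\lambda_kx)+i\sin(\lambda_kx)\,U_{l-1}(\cos\lambda_kx),$$
where $\|T_l\|_\infty=1$ and $\|U_{l-1}\|_\infty\le q$. Using (11) for the sine, we get for large $k$
$$[z_k^l]_{c_{k+1}}\le12e^{3k^3+2}(1+12q)\le e^{3(k+1)^3}.$$
The case $l=0$ is trivial. This completes the step and fixes $k_0$.

For $k<k_0$, (6) gives $[z_k^l]_1\le\exp(e\lambda_{k_0})$. By Lemma 2, $[z_k^l]_{c_{k+1}}\le11\exp(2e\lambda_{k_0}/\kappa)\le e^3$ once $\kappa$ is large. This starts the induction. ■

**Proof of Theorem 1:** Let $K$ be the largest integer with $K^5c_K\le m$. Then $K\to\infty$. Every $t\in[0,\lambda_K]$ can be written as
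$$t=t_0+\sum_{k=1}^{K-1}l_k\lambda_k$$
with $0\le t_0<1$ and integers $0\le l_k\le q_k$. By (6), Lemma 3 and submultiplicativity, we have $[e^{itx}]_{c_K}\le\exp(3K^4)$. Conjugation gives the same bound for $-t$.

Apply (7) with $D=m$. For large $n$, the resulting polynomial $P_t$ satisfies $|P_t|_1\le e^{2m}\le n^{1/10}$. Its approximation error is at most $\exp(3K^4-K^5)\le\lambda_K^{-\beta-1}$. As $\lambda_K\le m^d$, the frequency $\omega=\lambda_K$ is attainable.

By the maximality of $K$,
$$m<(K+1)^5c_{K+1}\le\text{const.}\cdot K^{4d+9}(K!)^4 .$$
Also $e^K\le(K!)^4\le m$, so $K\le\ln\ln n$. It follows that
$$\omega^{1/d}=(K!)^4\ge\text{const.}\cdot\ln n\,/\,(\ln\ln n)^{4d+10}.$$
Lemma 1 completes the proof. ■

All our lower bounds come from the next lemma. It combines two standard devices. One is the expansion of the $\chi^2$-distance of normal mixtures in moments; see, e.g., Wu & Yang (2020). The other is an extreme point argument from the theory of widths; see Pinkus (1985).

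**Lemma 4** *Let $M=\lceil3\ell_n\rceil$. Suppose that, for large $n$, there is a real subspace $W\subset L_2(I)$ of dimension at most $N=N_n\ge1$ whose $L_2$-distance from each $\gamma^\alpha$, $|\alpha|\le M$, is at most $n^{-2}$. Then $\mathcal R_n(\gamma)\ge\text{const.}\cdot N^{-2\beta}$ for large $n$.*

**Proof of Lemma 4:** Choose an interval on which $f_0$ is bounded away from zero, and divide it into $2N+2$ equal parts. Fix a smooth function $\varphi\not\equiv0$, supported in $(0,1)$, with $0\le\varphi\le1$. Let $\varphi_k$ be its copy on the $k$th part, obtained by an affine change of the argument.

Consider all $\theta\in[-1,1]^{2N+2}$ for which $\sum_k\theta_k\varphi_k$ is orthogonal to $W$ and to the constants. They form a non-empty compact convex set, defined by at most $N+1$ linear equations. Let $\theta$ be an extreme point. At least $N+1$ of its coordinates equal $\pm1$. Otherwise, at least $N+2$ coordinates would be interior, and $\theta$ could be moved in two opposite directions within the set.

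For a small constant $a>0$, put $u=aN^{-\beta}\sum_k\theta_k\varphi_k$. Then $\|u\|\asymp aN^{-\beta}$. For a fixed integer $s\ge\beta$, the Sobolev norm of $u$ of order $s$ is $O(aN^{s-\beta})$. By Hölder's inequality in the Fourier domain, its Sobolev norm of order $\beta$ is $O(a)$. So we can fix $a$, independently of $n$, such that $|u|\le f_0$, $\|u\|\le1$ and $f_0\pm u\in\mathcal F$.

Let $g\in\mathcal G$ be the $N(0,\sigma^2\mathrm{Id})$ density, and put $v(y)=\int u(x)g(y-\gamma(x))dx$. The laws of $Y_1$ under $f_0+u$ and $f_0-u$ have total variation distance $\int|v|$. We have
$$\int g(y-\xi)g(y-\xi')/g(y)\,dy=\exp(\langle\xi,\xi'\rangle/\sigma^2).$$
Moreover, $|\int u\gamma^\alpha|\le n^{-2}$ for $|\alpha|\le M$, and $|\int u\gamma^\alpha|\le S^{|\alpha|}$ for all $\alpha$. Therefore
$$\Big(\int|v|\Big)^2\le\int\frac{v^2}g=\sum_\alpha\frac{(\int u\gamma^\alpha)^2}{\sigma^{2|\alpha|}\alpha!}\le n^{-4}e^{d/\sigma^2}+\sum_{k>M}\frac{(dS^2/\sigma^2)^k}{k!}\le n^{-3+o(1)}.$$
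Hence the two laws of the whole sample have total variation distance at most $n^{-1/2+o(1)}$.

For any estimator, $\sum_\pm\|\tilde f_n-(f_0\pm u)\|^2\ge2\|u\|^2$. Integrating against the minimum of the two sample densities shows that one of the two risks is at least $(1-o(1))\|u\|^2$. ■

**Proof of Theorem 2:** For (a), let $W$ be the span of the $\gamma^\alpha$, $|\alpha|\le M$. Its dimension is at most $\binom{M+d}d=O(\ell_n^d)$.

For (c), take the same space. On an algebraic set of dimension one, the restrictions of the polynomials of degree at most $M$ form a space of dimension $O(M)$. This holds because the degree of the affine Hilbert polynomial equals the dimension of the set (Cox, Little & O'Shea (2007), Chapter 9).

For (b), we use Bernstein's theorem (DeVore & Lorentz (1993), Chapter 7). Suppose that a function is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$. Then some polynomial of degree at most $k$ approximates it on $I$ within $2B\varrho^{-k}/(\varrho-1)$. For a fixed $\varrho>1$, this applies to all $\gamma^\alpha$, $|\alpha|\le M$, with $B=\text{const.}^M=n^{o(1)}$. So we let $W$ consist of the real polynomials of degree at most $\lceil3\ln n/\ln\varrho\rceil$.

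In each case, Lemma 4 gives the assertion. ■

**Proof of Proposition 1:** Polynomial graphs are dense in both spaces. Fix one, say $(x,Q_2,\dots,Q_d)$, with degrees at most $D$, where $D\ge1$. Also fix a neighborhood of it. By Baire's theorem, it suffices to find, for all large $n$, a non-empty open subset of this neighborhood on which the stated bound for $\mathcal R_n$ holds.

Let $b>0$ be a constant to be chosen, and put $\epsilon=1/\{2dD(b+1)\}$. Take positive integers $M_1,\dots,M_d\le\epsilon m$ whose product $K$ tends to infinity. Put $K_1=1$ and $K_j=M_1\cdots M_{j-1}$. Consider the graph with
$$\gamma_j=Q_j+(\ln n)^{-b}\,T_{K_j},\qquad j=2,\dots,d.\tag{12}$$
Then $T_{K_j}=L_j\circ\gamma$, where $L_1=y_1$ and $L_j=(\ln n)^b(y_j-Q_j(y_1))$ for $j\geq 2$.

For $0\le l_j<M_j$, the product $\prod_jT_{l_jK_j}$ is the restriction to $\gamma$ of the polynomial $\prod_jT_{l_j}(L_j)$. This polynomial has degree at most $dD\epsilon m\le m$. For large $n$, its coefficient sum is at most $(\ln n)^{(b+1)d\epsilon m}\le n^{1/16}$.

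For $a\ge1$ and $0<s<K_j$, we have
$$T_{aK_j+s}=2T_{aK_j}T_s-T_{(a-1)K_j+(K_j-s)} .$$
By induction on $a$, each $T_{aK_j+s}$ is therefore a linear combination of products $T_{a'K_j}T_{s'}$, with $a'\le a$ and $s'<K_j$. The absolute coefficients sum to at most $2a+1$. Apply this for $j=d,\dots,2$. Then every $T_k$, $k<K$, is a combination of the products $\prod_jT_{l_jK_j}$, with absolute coefficients summing to at most $2^dK$.

For $|t|\le K/6$, the Taylor polynomial of $e^{itx}$ of degree $K-1$ has error at most $2^{-K}$ on $I$. Its Chebyshev coefficients are bounded by $4$. It thus equals $P_t\circ\gamma$, where $\deg P_t\le m$ and $|P_t|_1\le2^{d+2}K^2n^{1/16}$. So $\omega=K/6$ is attainable for large $n$.

For fixed $n$, the $P_t$ are uniformly Lipschitz on bounded sets, and $2^{-K}<\omega^{-\beta-1}$. Hence $\omega$ remains attainable for all curves that are uniformly close enough to (12).

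In case (a), we may assume that the given neighborhood is a ball in $C^s(I)$. Take all $M_j=\lfloor\epsilon m\rfloor$ and $b=2ds+1$. By (5), the perturbation in (12) tends to zero in $C^s(I)$. We have $\omega\asymp\ell_n^d$.

In case (b), we may assume that the neighborhood is a ball for the supremum norm on $\{|z|\le s\}$, with $s\ge1$. Take $M_1=\lfloor\ln\ln n\rfloor$, $M_d=\lfloor\epsilon m\rfloor$, all other $M_j=1$, and $b=1+\ln(3s)$. On that disc, $|T_{K_j}(z)|\le(3s)^{M_1}\le(\ln n)^{b-1}$, so the perturbation again tends to zero. We have $\omega\asymp\ln n$.

In both cases, the curves are bounded on $I$ uniformly in $n$. Lemma 1 gives the required order, with a constant that does not depend on $n$. This constant is eventually smaller than $\rho_n$. ■

**Proof of Theorem 3:** We start with the lower bound. For $|\alpha|\le M=\lceil3\ell_n\rceil$ and $|z|\le r_n$, we have
$$|\gamma(z)^\alpha|\le(\ln n)^M\le n^3\ln n .$$
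Once $r_n\ge2$, the Taylor polynomial of $\gamma^\alpha$ of degree $\lceil6\ln n/\ln r_n\rceil$ has error at most $n^{-3}\ln n$ on $I$. Lemma 4 gives $\mathcal R_n(\gamma)\ge\text{const.}\cdot(\ln n/\ln r_n)^{-2\beta}$.

For the upper bounds, choose $R=R(n)\to\infty$ such that
$$R\le\ln n,\qquad\Lambda(R+1)\le e^m.\tag{13}$$
Define $r$ by $\Lambda(r)=R$. For large $R$ this solution is unique by the maximum principle. We have $r\to\infty$ and, as $\gamma$ is a graph, $r\le R$. We claim that
$$\omega=\Big\lfloor\frac{m\ln R}{200\ln r}\Big\rfloor\tag{14}$$
is attainable for large $n$. Note that $\lfloor m/200\rfloor\le\omega\le\ln n$. Fix $|t|\le\omega$.

*Step 1: Approximation by a function of moderate size.* Let $\Omega$ be the component of $\{z:\max_j|\gamma_j(z)|<R\}$ that contains zero. It lies in $\{|z|<R\}$ and is simply connected by the maximum principle. Its boundary has distance $r$ from zero. Let $w$ map $\Omega$ conformally onto the unit disc, with $w(0)=0$, and let $F$ be the inverse map. Schwarz's lemma gives $|w|\le1/r$ on $I$.

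Koebe's one-quarter theorem and the growth theorem (Duren (1983), Chapter 2) give, respectively,
$$|F'(0)|\le4r,\qquad |F(\zeta)|\le|F'(0)|\,|\zeta|/(1-|\zeta|)^2 .$$
Hence $|F(\zeta)|\le32$ for $|\zeta|\le2/r\le1/2$. So the $k$th Taylor coefficient of $\exp(itF(\zeta))$ is at most $e^{32\omega}(r/2)^k$ in modulus. Let $\tau$ be the Taylor polynomial of degree $50\omega$, and put $u=\tau\circ w$. Then
$$\sup_{x\in I}|e^{itx}-u(x)|\le e^{32\omega}2^{-50\omega}\le e^{-2\omega},\qquad\sup_\Omega|u|\le2e^{32\omega}(r/2)^{50\omega}\le R^{m/4}.\tag{15}$$

*Step 2: Extension from the curve to a polydisc.* We use a smoothed form of Weil's classical integral formula. Fix a smooth $\theta:\mathbb C\to[0,1]$ that equals one for $|z|\le1/2$ and zero for $|z|\ge3/4$. On $\Omega$, put $\chi=\prod_j\theta(\gamma_j/R)$. This function has compact support in $\Omega$ and equals one on $I$.

By (13) and Cauchy's estimate, $|\gamma_j'|\le e^m$ on $\{|z|\le R\}$. The product rule thus gives $\bar\partial\chi=\sum_j\chi_j$, where $|\chi_j|\le\text{const.}\cdot e^m/R$ and $\chi_j$ vanishes unless $|\gamma_j|\ge R/2$. The divided differences
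$$\Delta_j(\zeta,z)=\frac{\gamma_j(\zeta)-\gamma_j(z)}{\zeta-z}$$
are entire, and they are bounded by $e^m$ for $|\zeta|,|z|\le R$. With $dA$ denoting area measure, define
$$G(y)=-\frac1\pi\sum_{j=1}^d\int_\Omega u(\zeta)\chi_j(\zeta)\,\frac{\Delta_j(\zeta,y_1)}{\gamma_j(\zeta)-y_j}\,dA(\zeta).$$
This function is holomorphic for $\max_j|y_j|<R/2$. For $\max_j|y_j|\le R/4$, it is bounded by
$$B=\text{const.}\cdot e^{2m}R^{m/4}\le n^{1/32+o(1)} .$$
If $y=\gamma(x)$ with $x\in I$, each fraction in the integrals equals $1/(\zeta-x)$. The Cauchy–Pompeiu formula for $\chi u$ therefore gives $G(\gamma(x))=u(x)$.

*Step 3: Truncation.* Let $P_t$ be the Taylor polynomial of $G$ of total degree $m$. For large $n$, Cauchy's estimates give
$$|P_t|_1\le B\sum_\alpha(4/R)^{|\alpha|}\le2^dB\le n^{1/10}.$$
For $\max_j|y_j|\le S$, we apply them to $\zeta\mapsto G(\zeta y)$ on $|\zeta|\le R/(4S)$. This yields, for large $n$,
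$$|G(y)-P_t(y)|\le B\sum_{k>m}(4S/R)^k\le R^{-m/2}.$$
Together with (15), this proves (2) and hence the claim.

In case (a), $R=(\ln n)^{1/(2\rho)}$ satisfies (13) for large $n$, and $r\le r_n$. So (14) gives $\omega\ge\text{const.}\cdot\ln n/\ln r_n$, and Lemma 1 yields the matching upper bound.

In case (b), if all components are polynomials, then $\ln r_n\asymp\ln\ln n$ and (a) applies. Otherwise, let $R\to\infty$ slowly enough for (13) to hold. Some component has infinitely many non-zero Taylor coefficients, so Cauchy's estimates imply
$$\ln R/\ln r=\ln\Lambda(r)/\ln r\to\infty .$$
Hence $\omega/m\to\infty$ in (14), and Lemma 1 gives $\mathcal R_n(\gamma)=o(\ell_n^{-2\beta})$. ■
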